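# On the Quadratic Test Complexity of Group Testing with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many pooled tests differential privacy costs. A specimen collector, who cannot see who is infected, prepares pools for an untrusted lab. The lab must decide whether any of $K$ given groups has reached a threshold number of infections. Without privacy, $O(d\log n)$ tests identify all $d$ infected individuals among $n$, and hence answer every question about them.

We show that privacy can square the number of tests. If each individual belongs to at most $\Delta$ groups and $\Delta\le K\le d\le n/2$, then matching the accuracy of a trusted database up to a constant factor takes $\tilde\Theta(d\Delta)$ non-adaptive tests in the worst case. In particular, one private bit about $n$ people can require $\tilde\Theta(n^2)$ tests. The converse allows secret pools and arbitrarily correlated noise. At constant prevalence, a polynomial penalty persists until the error tolerance reaches about $\sqrt\Delta$, beyond which nearly linearly many tests suffice. The matching bounds extend to identifying an affected group.

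## I. Introduction

Group testing is used because it saves tests. Pooling also obscures individual results, which suggests that it might provide privacy at little extra cost. Gonen, Langberg, and Sprintson [1] gave this idea a formal model. A *specimen collector* can mix specimens and add contaminated material, but cannot test. A *lab* tests the mixtures, and everything it observes must be differentially private.

The converse in [1] shows that accurate retrieval of the infected set leaves almost no privacy. Strong privacy therefore calls for aggregate questions, such as the one that motivates [1]: which classes of a school are affected? A trusted database can answer such questions privately with small error. Our goal is to determine how many tests a collector needs to do the same. The number of tests is not studied in [1].

**Differentially Private Outbreak Detection (DPOD).** We are given a public family of possibly overlapping groups, such as classes, teams, and dormitories. The lab must raise an alarm if some group contains at least $\theta$ infected individuals. It must stay silent if every group contains fewer than $\theta-\alpha$.

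**Contribution.** First, we determine the worst-case test complexity of DPOD at small tolerance $\alpha$, up to logarithmic factors. Privacy multiplies the usual $\tilde O(d)$ tests by the number of groups to which an individual may belong. It is thus nearly free for disjoint groups. For overlapping groups it can be polynomially more expensive than testing everybody individually. Second, at constant prevalence, we locate the tolerance at which the penalty disappears. Third, we treat the identification of affected groups. No computational assumptions are used.

**Related work.** In the secure group testing of Cohen, Cohen, and Gurewitz [4], an eavesdropper sees a fixed fraction of the results, and secrecy costs a constant factor in tests. In [1] and here, the adversary is the decoder itself. To our knowledge, no polynomial gap between private and non-private test complexity was known.

The closest predecessor of our converse is the near-quadratic bound of Ball, Holmgren, Ishai, Liu, and Malkin [5] for decomposable randomized encodings, based on Nečiporuk's method [6]; see also [7]. We borrow their idea that the encodings of a few inputs determine an entire subfunction. Their theorem does not apply here, for two reasons. It requires the encoding to reveal essentially only the output, whereas differential privacy permits $\Theta(d)$ bits of further leakage. It also requires each part of the encoding to depend on one fixed input, whereas a pool may mix a secret set of specimens. We replace their security condition by an information bound in the spirit of [8], [9].

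Lower bounds for private selection and aggregation are known in the shuffle and aggregation models [10]–[13]. Those models do not provide the arbitrary correlated randomness available to a collector. An analogous cost of privacy in memory is studied in [14].

Our schemes combine known tools: complemented signatures from group testing [15], split-and-mix summation [16], dummy participants (see, e.g., [17]), Chinese-remainder garbling [18], private simultaneous messages [19], [20], and approximate sign detection from residues [21].

## II. Model and Statement of Results

Let $V$ be a set of $n$ individuals, and let $E$ be the family of its $d$-subsets, where $d\ge2$ is known. The infected set is $e\in E$. Sets $e,e'\in E$ are *adjacent* if $|e\setminus e'|=1$. A randomized map $\mathcal A$ on $E$ is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathcal A(e)\in S]\le \exp(\varepsilon)\Pr[\mathcal A(e')\in S]+\delta$$
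for all adjacent $e,e'$ and all events $S$. Post-processing preserves privacy, and the parameters add under independent composition [3].

The collector draws pools $T_1,\dots,T_L\subseteq V$ and noise variables $U_1,\dots,U_L\in\{0,1,2\}$ from any joint distribution independent of $e$. The lab sees the *syndrome*
$$\mathcal T(e)[t]=\begin{cases}U_t,&U_t\in\{0,1\},\\ \mathbf 1[T_t\cap e\ne\emptyset],&U_t=2.\end{cases}$$
We call $\mathcal T$ a *testing function*. The model of [1] is the case of *fixed public pools*. We also allow the pools to be random and secret.

An instance consists of nonempty groups $G_1,\dots,G_K\subseteq V$ and an integer threshold $\theta$. Its *overlap* is the largest number of groups containing one individual. Write
$$c_j(e)=|e\cap G_j|,\qquad c^*(e)=\max_j c_j(e).$$

**Definition 1.** For an integer $\alpha\ge1$, an $(\varepsilon_1,\varepsilon_2,\delta,\alpha)$ DPOD scheme is a testing function $\mathcal T$ and a decoder $\mathcal D$ with two properties.

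- (i) (accuracy) For each $e\in E$, with probability at least $1-\varepsilon_1$, the output $\mathcal D(\mathcal T(e))$ is $1$ if $c^*(e)\ge\theta$ and is $0$ if $c^*(e)<\theta-\alpha$.
- (ii) (privacy) $\mathcal T$ is $(\varepsilon_2,\delta)$-private.

Throughout, $\log$ is to base 2. Tildes hide powers of $\log(dK/(\varepsilon_1\varepsilon_2\delta))$, and also of $\log n$ in bounds that mention $n$. All upper bounds assume $0<\varepsilon_1,\delta\le1/2$ and $0<\varepsilon_2\le1$.

**Theorem 1.** *For every $\varepsilon_2\ge0$ there is a constant $C$ such that the following holds. If $C\alpha^2\le\Delta\le d\le n/2$, there is an instance with at most $\Delta$ groups on which every $(1/4,\varepsilon_2,1/100,\alpha)$ scheme has*
$$L\ \ge\ \frac{d\,\Delta}{C\,\alpha\log^{7/2}d}. \tag{1}$$
*Moreover, for every instance of overlap at most $\Delta$ and every $\alpha\ge(4/\varepsilon_2)\ln(1/\varepsilon_1)$, there is an $(\varepsilon_1,\varepsilon_2,\delta,\alpha)$ scheme with*
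$$L=\tilde O\big(\Delta(d+K/\varepsilon_2)\big), \tag{2}$$
*and one with fixed public pools and $L=\tilde O(\Delta n/\varepsilon_2)$.*

The proof appears in Section III. The tolerance in the upper bound is within a constant factor of what a trusted database obtains by adding Laplace noise to $c^*(e)$.

**Corollary 1.** *Fix $\varepsilon_1\in(0,1/4]$ and $\varepsilon_2\in(0,1]$. Let $d^{-O(1)}\le\delta\le1/100$ and $(4/\varepsilon_2)\ln(1/\varepsilon_1)\le\alpha\le\log^{O(1)}d$. For $1\le\Delta\le K\le d\le n/2$, the optimal number of tests, in the worst case over instances with at most $K$ groups and overlap at most $\Delta$, is*
$$\tilde\Theta(d\Delta).$$
*If $n=O(d)$, this also holds for fixed public pools.*

Without privacy, $O(d\log n)$ random tests recover $e$ with high probability [2], and $n$ individual tests always do. For $K=\Delta=d=n/2$, Corollary 1 gives $\tilde\Theta(n^2)$ for a single private bit.

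The next theorem shows that the condition $C\alpha^2\le\Delta$ marks a real transition.

**Theorem 2.** *There is an absolute constant $C'$ such that, if*
$$\alpha\ge \frac{C'}{\varepsilon_2}\sqrt{\Delta\log(2/\delta)\log(2K/\varepsilon_1)},$$
*then every instance of overlap at most $\Delta$ has an $(\varepsilon_1,\varepsilon_2,\delta,\alpha)$ scheme with fixed public pools and $\tilde O((n+K)/\varepsilon_2)$ tests.*

Take again $K=\Delta=d=n/2$, with $\varepsilon_1,\varepsilon_2,\delta$ as in Corollary 1. A tolerance of $\lfloor\sqrt{d/C}\rfloor$ requires $\tilde\Omega(n^{3/2})$ tests, whereas a tolerance larger by a logarithmic factor needs only $\tilde O(n)$.

Theorem 2 is proved in Section IV. Section V treats the identification of affected groups.

## III. Proof of Theorem 1

### A. Upper bound on $L$

We first make pooling act as an anonymous channel on which only infected individuals speak. Over this channel, the lab receives secret affine functions of the group counts. We then choose these functions so that their values reveal only a noisy alarm bit.

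**Lemma 1.** *Suppose the collector assigns a list of $b$-bit words to each individual and to itself. Let $\mathcal M$ be the multiset of words belonging to the collector or to infected individuals, and suppose that $|\mathcal M|\le N$ always. Let $0<\eta<1$ and $\lambda=\lceil\log(2N/\eta)\rceil$. Then $O(N(b+\lambda)\lambda)$ tests let the lab recover $\mathcal M$ with probability at least $1-\eta$. Given the lists and $e$, the distribution of the syndrome depends only on $\mathcal M$.*

**Proof.** Append an independent uniform $2\lambda$-bit tag to each word. The *signature* of a word is the tagged word followed by its bitwise complement.

Use $\lambda$ batches of $2N$ slots, where each slot consists of $2(b+2\lambda)$ tests. In every batch, assign each word an independent uniform slot. Its owner's specimen goes into those tests of the slot where the signature is 1. For the collector's words, set $U_t=1$ in those tests. All other $U_t$ equal 2.

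Each slot shows the OR of the signatures from $\mathcal M$ assigned to it. This proves the last assertion.

The tags in $\mathcal M$ are distinct except with probability $N^22^{-2\lambda}\le\eta/2$. When they are distinct, a slot has exactly half of its tests positive if and only if it holds one word, and the lab can then read that word. A given word shares its slot with probability at most $1/2$ in each batch. Hence every word is read, except with probability $N2^{-\lambda}\le\eta/2$. ∎

The next lemma is due to Ishai, Kushilevitz, Ostrovsky, and Sahai [16]. We include a proof for completeness. To *split* $v\in\mathbb F_p$ into $t$ shares is to sample $t$ field elements uniformly subject to their sum being $v$.

**Lemma 2.** *Split each of $v_1,\dots,v_u\in\mathbb F_p$ independently into $t$ shares. The multiset of all shares is within total variation distance $u\sqrt{2p\,2^{-t}}$ of the multiset obtained from $(\sum_i v_i,0,\dots,0)$.*

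**Proof.** Consider two values $v,v'$, and list their $2t$ shares in random order. Relative to the uniform distribution on the hyperplane $\sum_i w_i=v+v'$, this list has density
$$f(w)=p\,\Pr_A\Big[\sum_{i\in A}w_i=v\Big],$$
where $A$ is a uniform $t$-subset of the positions.

If $A'\notin\{A,A^c\}$, then $\mathbf 1_A,\mathbf 1_{A'},\mathbf 1$ are linearly independent, so the events for $A$ and $A'$ are independent on the hyperplane. Thus $\operatorname{Var}f\le 2p/\binom{2t}{t}\le2p\,2^{-t}$, and the list is within distance $\frac12\sqrt{2p\,2^{-t}}$ of uniform.

The same holds for the pair $(v+v',0)$. Applying this replacement $u-1$ times proves the lemma. ∎

An *affine map of length $\ell$* is a map $\phi(c)=ca+b$ from $\mathbb Z$ to a product of $\ell$ prime fields. The fields are public, while $a$ and $b$ may be secret.

**Lemma 3.** *Let $S_1,\dots,S_{K'}\subseteq V$ have overlap at most $\Delta'$, and let $0<\varepsilon,\eta\le1/2$. Let $\phi_1,\dots,\phi_{K'}$ be jointly random affine maps, independent of $e$, of length at most $\ell$ over fields of size at most $p$. Suppose that*
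$$\Phi(e)=\big(\phi_j(|e\cap S_j|)\big)_{j\le K'}$$
*is $(\varepsilon,\delta')$-private. Then there is a $(2\varepsilon,\delta'+\eta)$-private testing function from which the lab recovers $\Phi(e)$ with probability at least $1-\eta$. It uses*
$$(d+K'/\varepsilon)\,\Delta'\ell\cdot\log^{O(1)}\!\big(dK'\ell p/(\varepsilon\eta)\big)$$
*tests. If all $|S_j|\le1$, the pools can be fixed and public, and the factor $d+K'/\varepsilon$ can be replaced by $K'/\varepsilon$.*

**Proof.** Draw independent integers $\gamma_j$ with $\Pr[\gamma_j=x]\propto\exp(-\varepsilon|x|/(2\Delta'))$. Put
$$z=\lceil(2\Delta'/\varepsilon)\ln(16K'/\eta)\rceil,$$
and let $z_j$ be $z+\gamma_j$ truncated to $[0,2z]$. The probability that any truncation occurs is at most $\eta/8$.

Write $\phi_j(c)=ca_j+b_j$. Give the value $a_j$ to each member of $S_j$. The collector holds $b_j$ and $z_j$ dummy values equal to zero. Call a value *active* if it belongs to the collector or to an infected individual. The active values with index $j$ sum to $\phi_j(|e\cap S_j|)$, and their number is
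$$u_j=|e\cap S_j|+z_j+1.$$
In particular, $\sum_ju_j\le u:=d\Delta'+K'(2z+1)$.

Let $t$ be the least integer with $u\ell\sqrt{2p\,2^{-t}}\le\eta/8$. Split every coordinate of every value into $t$ shares. Label each share with $j$ and its coordinate, and transmit these words by Lemma 1 with $N=u\ell t$. The lab recovers $\Phi(e)$ by adding shares with equal labels. This gives the stated number of tests.

For privacy, condition on the maps and the $z_j$. By Lemmas 1 and 2, the syndrome is within distance $\eta/8$ of a fixed randomized function of $(\Phi(e),(u_j)_j)$.

Adjacent inputs change $(|e\cap S_j|)_j$ by at most $2\Delta'$ in $\ell_1$ norm. So the untruncated version of $(u_j)_j$ is $(\varepsilon,0)$-private, and its noise is independent of $\Phi$. On every input, the syndrome is therefore within distance $\eta/4$ of the output of one $(2\varepsilon,\delta')$-private map. This adds at most $(1+\exp(2\varepsilon))\eta/4\le\eta$ to $\delta'$.

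If all $|S_j|\le1$, apply Lemma 1 separately for each $j$, with $N=(2z+2)\ell t$ and error $\eta/K'$. Declare $S_j$ to be the pool of every test used for $j$. Set $U_t=0$ in the tests where Lemma 1 places neither the individual's specimen nor a collector's word. The privacy argument is unchanged. ∎

We use the following result of Ishai and Kushilevitz [20].

**Fact 1.** *Let a Boolean function $f(v_0,\dots,v_k)$ on finite domains be computed by a deterministic branching program with $B$ nodes, each reading one variable. There are jointly random maps $\mu_0,\dots,\mu_k$ into strings of a fixed length $O(B^2)$ such that $(\mu_i(v_i))_i$ determines $f(v)$ and has a distribution depending only on $f(v)$.*

**Lemma 4.** *Given an integer $\vartheta\in[0,d+1]$ and strings $w_0,w_1\in\{0,1\}^\lambda$, one can sample an affine map $\phi$ with the following property. For each $c\in\{0,\dots,d\}$, the value $\phi(c)$ determines $w=w_{\mathbf 1[c\ge\vartheta]}$, and its distribution depends on $(c,\vartheta,w_0,w_1)$ only through $w$. The map has length $\lambda\log^{O(1)}d$ and its fields have size $\log^{O(1)}d$. The fields and the decoding rule depend only on $d$ and $\lambda$.*

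**Proof.** Let $y=2(c-\vartheta)+1$. Then $1\le|y|\le2d+1$, and $y>0$ exactly when $c\ge\vartheta$. Let $p_1,\dots,p_k$ be the first $k=\lceil\log(16d+8)\rceil$ primes, let $P$ be their product, and put $y_i=y\bmod p_i$. Thus $|y|/P\le1/8$.

We first compute the sign of $y$ from the $y_i$ by a small branching program. By the Chinese remainder theorem, there are fixed integers $\omega_i$ with
$$y/P\equiv\sum_i\omega_iy_i/p_i\pmod 1.$$
In pass $t=0,1,\dots$, the program adds the numbers $2^t\omega_iy_i/p_i$ modulo 1, each rounded to the nearest multiple of $1/(16k)$. This needs $16k$ states per step and approximates $2^ty/P$ modulo 1 to within $1/32$. The program represents the result in $[-1/2,1/2)$. If its absolute value is at least $1/8$, the program halts and reports its sign.

Suppose that $|2^ty/P|\le5/16$, as holds for $t=0$. Then there is no wraparound, so a reported sign is correct. If the program continues, then $|2^ty/P|<5/32$, and the supposition holds in the next pass. Since $|y|\ge1$, the program halts within $\lceil\log P\rceil$ passes.

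Each bit of $w$ thus has a branching program of size $\log^{O(1)}d$ in the variables $(w_0,w_1),y_1,\dots,y_k$. Apply Fact 1 independently to each bit and concatenate. The resulting tuple
$$\mu_0(w_0,w_1),\ \mu_1(y_1),\dots,\mu_k(y_k) \tag{3}$$
determines $w$, and its distribution depends only on $w$.

It remains to deliver (3) by an affine map. Include the bits of $\mu_0(w_0,w_1)$ as constant coordinates. For each $i$, draw a uniform $s_i\in\mathbb F_{p_i}$, and include the coordinate $\pi_i=y+s_i$ and the vectors
$$(y+s_i-\rho)\,a_{i,\rho}+\mu_i(\rho-s_i),\qquad\rho\in\mathbb F_{p_i}.$$
Here bit strings are read as vectors over $\mathbb F_{p_i}$, and the $a_{i,\rho}$ are independent uniform vectors. All these coordinates are affine in $c$.

The $\pi_i$ are uniform and independent of the maps $\mu_i$. The vector indexed by $\rho=\pi_i$ equals $\mu_i(y_i)$, and the other vectors are independent and uniform. Hence $\phi(c)$ determines (3) and can be sampled from (3) alone. ∎

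**Lemma 5 (Upper bound of Theorem 1).** *Both schemes asserted in Theorem 1 exist.*

**Proof.** Put $\varepsilon=\varepsilon_2/2$ and $\eta=\min\{\varepsilon_1/4,\delta\}$. Draw $\nu$ from the Laplace distribution of scale $1/\varepsilon$. Let $\vartheta$ be $\lceil\theta-\alpha/2+\nu\rceil$ truncated to $[0,d+1]$. Since $c^*$ changes by at most 1 between adjacent inputs, the bit
$$\chi=\mathbf 1[c^*(e)\ge\vartheta]=\mathbf 1[c^*(e)-\nu\ge\theta-\alpha/2]$$
is $(\varepsilon,0)$-private. It is a wrong answer with probability at most $\frac12\exp(-\varepsilon\alpha/2)\le\varepsilon_1/2$.

Let $\lambda=\lceil\log(4/\varepsilon_1)\rceil$. Choose $w_{1,0},\dots,w_{K,0}\in\{0,1\}^\lambda$ uniformly subject to having XOR zero. Choose $w_{1,1},\dots,w_{K,1}$ independently and uniformly. For each $j$, sample $\phi_j$ from $(\vartheta,w_{j,0},w_{j,1})$ by Lemma 4, with fresh randomness.

The tuple $\Phi(e)=(\phi_j(c_j(e)))_j$ determines the strings $w_{j,\mathbf 1[c_j(e)\ge\vartheta]}$ and can be sampled from them. Condition on $\vartheta$.

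- If $\chi=0$, these strings are uniform subject to having XOR zero.
- If $\chi=1$, at most $K-1$ of the $w_{j,0}$ appear, so the strings are independent and uniform.

Thus $\Phi(e)$ is a post-processing of $\chi$, and is $(\varepsilon,0)$-private.

Apply Lemma 3 with $S_j=G_j$. The lab raises the alarm if the XOR of the strings is nonzero. The error is at most $\varepsilon_1/2+2^{-\lambda}+\eta\le\varepsilon_1$, and the number of tests satisfies (2).

For fixed public pools, write $\phi_j(c)=ca_j+b_j$. Choose $(b_{j,v})_{v\in G_j}$ uniformly subject to having sum $b_j$. Give the singleton $\{v\}$ the affine map
$$x\mapsto(xa_j+b_{j,v})_{j:\,v\in G_j},$$
which has length $\tilde O(\Delta)$. Evaluate these maps at $x=\mathbf 1[v\in e]$. The components with index $j$ are uniform subject to having sum $\phi_j(c_j(e))$. They therefore determine $\Phi(e)$ and can be sampled from it. The singleton case of Lemma 3 gives $\tilde O(\Delta n/\varepsilon_2)$ tests. ∎

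### B. Lower bound on $L$

We prove (1) in a more generous model. Test $t$ may report $\psi_t(\mathbf 1[T_t\cap e\ne\emptyset])$ for any random map $\psi_t:\{0,1\}\to\{0,1\}$, which also covers flipped results. The lab may also receive a free note of any length, which we count as part of $\mathcal T(e)$. The pools, the maps $\psi_t$, and the note are jointly distributed and independent of $e$. Placing the decoder's coins in the note makes $\mathcal D$ deterministic.

The idea is as follows. Changing a few individuals steers the alarm toward any one of $\Omega(\Delta)$ questions, whose answers together contain more information than privacy permits. These changes affect only an $\tilde O(\alpha/d)$ fraction of the tests. If $L$ were small, the syndrome and a short list of affected tests would answer all the questions.

**The instance.** Set
$$k=\lceil100(1+2\varepsilon_2)\rceil,\qquad M=3^k,\qquad m=(100\alpha)^2+1,$$
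$$g=\Big\lfloor\frac{\Delta}{4Mm}\Big\rfloor,\qquad N=gkm,\qquad s=\lceil\log N\rceil,$$
$$h=\Big\lfloor\frac d{4s}\Big\rfloor,\qquad\tau=\alpha+\big\lceil\sqrt{m\ln(100N)}\,\big\rceil.$$
We have not optimized the constants. For sufficiently large $C$, the assumption $C\alpha^2\le\Delta\le d$ gives
$$g\ge1,\qquad\frac{k\Delta}{8M}\le N\le\Delta,\qquad\tau\le h/2.$$

Choose three disjoint collections of individuals.

- The *data* consist of $g$ blocks. Each block has $m$ cells, and each cell has $M$ individuals.
- The *switches* are $2s$ disjoint sets $W_{i,b}$ of size $h$, for $1\le i\le s$ and $b\in\{0,1\}$.
- The *filler* is a set $F$ of size $d-gm-2sh+s\tau\ge0$.

Their total size is $d+gm(M-1)+s\tau\le2d\le n$.

Fix a set $A\subseteq\{0,1\}^s$ of $N$ addresses, and assign $km$ of them to each block. For $a\in A$, let $Q_a$ be a subset of its block, to be chosen in Lemma 6. The groups and the threshold are
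$$G_a=Q_a\cup\bigcup_{i=1}^sW_{i,a_i},\qquad\theta=sh+\frac{m+1}2.$$

**The inputs.** Let $X$ contain one uniform individual from each cell. Let $B_{i,b}$ be a uniform $\tau$-subset of $W_{i,b}$, and write $B=(B_{i,b})$. All these choices are independent. Define
$$e_*=X\cup F\cup\bigcup_{i,b}(W_{i,b}\setminus B_{i,b}),\qquad e_a=e_*\cup\bigcup_iB_{i,a_i}.$$
Each $e_a$ has size $d$. With $q_a=|X\cap Q_a|$, we have
$$|e_a\cap G_a|=sh+q_a,\qquad|e_a\cap G_{a'}|\le sh-\tau+q_{a'}\quad(a'\ne a). \tag{4}$$

Put $Z_a=\mathbf 1[q_a\ge(m+1)/2]$ and $Z=(Z_a)_{a\in A}$. Call $a$ *ambiguous* if
$$\frac{m+1}2-\alpha\le q_a<\frac{m+1}2\qquad\text{or}\qquad\max_{a'}q_{a'}\ge\frac{m+1}2+\tau-\alpha.$$
If $a$ is not ambiguous, then by (4) the required answer on $e_a$ is $Z_a$. Let $\beta_a$ be the probability over $X$ that $a$ is ambiguous.

**Lemma 6.** *The sets $Q_a$ can be chosen so that*
$$H(Z)-1.6\sum_{a\in A}\beta_a\ge0.958N.$$

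**Proof.** Choose each $Q_a$ as an independent uniform subset of its block. For fixed $X$, each $q_a$ is then $\mathrm{Bin}(m,1/2)$. No value has probability above $1/\sqrt m$, so the first kind of ambiguity has probability at most $\alpha/\sqrt m\le0.01$. By Hoeffding's inequality and a union bound, the second kind also has probability at most $0.01$. Hence $\mathbb E_Q\beta_a\le0.02$.

To bound the entropy, let $X'$ be an independent copy of $X$, with answers $Z'$. Fix $X,X'$ and a block in which they agree in $J$ cells. For an address $a$ of this block, $Z_a$ and $Z'_a$ are majorities of $m$ uniform bits. Exactly $J$ of the bits are shared, and the rest are independent.

The correlation of the two majorities, in $\pm1$ notation, is the sum of $\widehat{\mathrm{Maj}}(S)^2$ over the sets $S$ of shared positions. By symmetry, we may average over all choices of the $J$ positions. A nonempty $S$ lies within them with probability at most $J/m$, and $\widehat{\mathrm{Maj}}(\emptyset)=0$ because $m$ is odd. By Parseval's identity, the correlation is at most $J/m$. Thus
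$$\Pr_Q[Z_a=Z'_a]\le\tfrac12(1+J/m).$$

The sets $Q_a$ are independent, so all $km$ answers of the block agree with probability at most $2^{-km}\exp(kJ)$. Since $J\sim\mathrm{Bin}(m,1/M)$,
$$\mathbb E\exp(kJ)=\Big(1+\frac{\exp(k)-1}M\Big)^m\le2^m.$$
The blocks are independent, so $\Pr_{Q,X,X'}[Z=Z']\le2^{-N+gm}$. Shannon entropy is at least collision entropy, and Jensen's inequality gives
$$\mathbb E_QH(Z)\ge N-gm\ge0.99N.$$
The expression in the lemma therefore has mean at least $(0.99-0.032)N$. ∎

Fix such sets $Q_a$, and consider any $(1/4,\varepsilon_2,1/100,\alpha)$ scheme for the resulting instance. We evaluate $\mathcal T$ on all inputs with the same collector randomness, independent of $(X,B)$. Fix $a^0\in A$ and put
$$Y=(\mathcal T(e_{a^0}),B).$$

**Lemma 7.** $I(X;Y)\le0.042N$.

**Proof.** Let $X_l$ be the choice in cell $l$, and let $X_{-l}$ denote all the other choices. The chain rule and independence give
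$$I(X;Y)\le\sum_{l=1}^{gm}I\big(X_l;\mathcal T(e_{a^0})\mid X_{-l},B\big).$$

Fix $X_{-l}$ and $B$. The $M$ possible inputs are pairwise adjacent. Let $P_1,\dots,P_M$ be the corresponding distributions of $\mathcal T$, and let $\bar P$ be their average. Averaging the privacy condition, with $\delta=1/100$, gives $P_v(S)\le\exp(\varepsilon_2)\bar P(S)+\delta$ for every $S$.

Take for $S$ the event that the likelihood ratio $P_v/\bar P$ exceeds $2\exp(\varepsilon_2)$. Then $P_v(S)\le P_v(S)/2+\delta$, so $P_v(S)\le2\delta$. The ratio never exceeds $M$. Therefore
$$D_{\mathrm{KL}}(P_v\|\bar P)\le1+\frac{\varepsilon_2}{\ln2}+2\delta\log M\le0.01k+0.032k.$$
Each conditional mutual information is an average of such divergences, and $gmk=N$. ∎

Let $R_{i,b}$ be the set of tests $t$ such that $\psi_t$ is not constant, $T_t$ misses $e_*$, and $T_t$ meets $B_{i,b}$. Write $R=(R_{i,b})$, and let $H_2$ be the binary entropy function.

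**Lemma 8.** *The pair $(Y,R)$ determines $\mathcal T(e_a)$ for every $a\in A$. Moreover,*
$$H(R)\le2sL\,H_2(\tau/h).$$

**Proof.** The results on $e_a$ differ from the results on $e_*$ exactly in the tests $\bigcup_iR_{i,a_i}$. We use this once with $a=a^0$ to recover the results on $e_*$, and then again for any $a$. The note is the same on all inputs.

For the entropy bound, condition on $T_t$. If $T_t$ misses $W_{i,b}$, then $t\notin R_{i,b}$. Otherwise fix $v\in T_t\cap W_{i,b}$. Since $W_{i,b}\setminus B_{i,b}\subseteq e_*$, the event $t\in R_{i,b}$ forces $v\in B_{i,b}$. Thus $\Pr[t\in R_{i,b}]\le\tau/h\le1/2$. Subadditivity over the $2sL$ indicators proves the bound. ∎

**Lemma 9 (Lower bound of Theorem 1).** *The scheme satisfies (1).*

**Proof.** By Lemma 8, $\hat Z_a=\mathcal D(\mathcal T(e_a))$ is a function of $(Y,R)$. Accuracy gives $\Pr[\hat Z_a\ne Z_a]\le1/4+\beta_a$.

The concave function $H_2$ lies below its tangent at $1/4$, where its value is less than $0.812$ and its slope is $\log3<1.6$. By Fano's inequality,
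$$H(Z_a\mid Y,R)\le0.812+1.6\beta_a.$$
Since $Z$ is a function of $X$, Lemma 6 yields
$$I(X;Y,R)\ge H(Z)-\sum_aH(Z_a\mid Y,R)\ge0.146N.$$
On the other hand, $I(X;Y,R)\le I(X;Y)+H(R)$. Lemma 7 now gives
$$H(R)\ge N/10. \tag{5}$$

Finally, $s=O(\log d)$, $\tau/h=O(\alpha\log^{3/2}d/d)$, and $H_2(\tau/h)=O((\tau/h)\log d)$. Lemma 8 gives
$$H(R)=O\big(L\alpha\log^{7/2}d/d\big).$$
Together with (5) and $N\ge k\Delta/(8M)$, this proves (1). ∎

**Proof of Corollary 1.** The upper bounds, and the lower bound for $\Delta\ge C\alpha^2$, follow from Theorem 1. In the remaining case $\Delta$ is polylogarithmic, so it suffices to show $L=\Omega(d/\alpha)$ for one group and large $d$.

Use the construction above with no data, $s=1$, $h=\lfloor d/2\rfloor$, and $\tau=\alpha+1$. Take the single group $W_{1,1}$ and $\theta=h$. The required answers on $e_0$ and $e_1$ differ, so their syndromes differ with probability at least $1/2$. By the proof of Lemma 8, that probability is at most $2L\tau/h$. Hence $L\ge h/(4\tau)$. ∎

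## IV. Proof of Theorem 2

At this tolerance, all the counts can be released privately at once. We may assume $\alpha<d$, since otherwise a constant answer is correct.

Adjacent inputs change $(c_j(e))_j$ by at most $\sqrt{2\Delta}$ in Euclidean norm. Let $\nu_1,\dots,\nu_K$ be independent centered Gaussians, rounded to the nearest integer, with standard deviation a sufficiently large constant multiple of $\sqrt{\Delta\log(2/\delta)}/\varepsilon_2$. By the Gaussian mechanism [3, Theorem A.1], the vector $(c_j(e)+\nu_j)_j$ is $(\varepsilon_2/2,\delta/2)$-private. For large enough $C'$, all $|\nu_j|\le\alpha/2$ with probability at least $1-\varepsilon_1/2$.

Choose a prime $p$ with $2d+1<p\le4d+2$, and independent uniform masks $r_v\in\mathbb F_p$ for $v\in V$. Consider the field elements
$$u_v=\mathbf 1[v\in e]+r_v\quad(v\in V),\qquad b_j=\nu_j-\sum_{v\in G_j}r_v\quad(j\le K).$$
They satisfy
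$$b_j+\sum_{v\in G_j}u_v\equiv c_j(e)+\nu_j\pmod p. \tag{6}$$
The vector $u$ is uniform and independent of $\nu$. By (6), the pair $(u,b)$ can be sampled from the noisy counts, so it is $(\varepsilon_2/2,\delta/2)$-private.

Each $u_v$ is an affine function of $|e\cap\{v\}|$. Each $b_j$ is a constant map attached to the empty set. Apply the singleton case of Lemma 3 with $K'=n+K$, $\Delta'=\ell=1$, and $\eta=\min\{\varepsilon_1,\delta\}/2$. This delivers $(u,b)$ with $\tilde O((n+K)/\varepsilon_2)$ tests and $(\varepsilon_2,\delta)$-privacy.

When all $|\nu_j|\le\alpha/2$, the noisy counts lie in $[-\alpha/2,d+\alpha/2]$, so (6) determines them. The lab raises the alarm if their maximum is at least $\theta-\alpha/2$. The total error is at most $\varepsilon_1$. ∎

## V. Identifying Affected Groups

An administrator will usually also want to know where an outbreak is. In the *identification* problem with tolerance $\alpha$, the lab names at most one group. It must name a group if $c^*(e)\ge\theta$, and any group it names must have count at least $\theta-\alpha$. In the *selection* problem, it must name a group with count at least $c^*(e)-\alpha$. Error and privacy are measured as in Definition 1.

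**Theorem 3.** *The lower bound (1) holds for identification. Identification with tolerance $\tilde O(1/\varepsilon_2)$ is possible with the number of tests in (2). Moreover, after increasing $C$, the bound (1) holds for selection among at most $\Delta+1$ groups, on $n+d$ individuals of whom $2d$ are infected.*

**Proof.** An identification scheme solves DPOD by raising the alarm whenever it names a group. This proves the first assertion.

For the upper bound, we may assume $K\ge2$. Index the groups by $r=\lceil\log K\rceil$ bits, and put $\theta_i=\theta-2i\alpha_0$, with $\alpha_0$ chosen below. For each $0\le i\le r$ and $1\le t\le r+1$, draw $\lceil16\ln(2/\varepsilon_1)\rceil$ subfamilies $S$, each retaining every group independently with probability $2^{-t}$. The collector announces these subfamilies through $\tilde O(K)$ constant tests.

Each bit position divides $S$ into two parts. Run DPOD with tolerance $\alpha_0$ on every part, once at threshold $\theta_i$ and once at $\theta_i-\alpha_0$. Empty parts count as silent. Call $j\in S$ *confirmed* if all parts containing $j$ raise the alarm at $\theta_i$ and all other parts are silent at $\theta_i-\alpha_0$. The lab names any confirmed group.

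There are $\kappa=O(r^3\log(2/\varepsilon_1))$ runs. Give each the parameters $(\varepsilon_1/(2\kappa),\varepsilon_2/\kappa,\delta/\kappa)$. Theorem 1 permits $\alpha_0=\tilde O(1/\varepsilon_2)$, and composition gives the claimed privacy and number of tests.

With probability at least $1-\varepsilon_1/2$, all runs are correct. Suppose that they are. If $j$ is confirmed, every other member of $S$ has count below $\theta_i-\alpha_0$, while some member has count at least $\theta_i-\alpha_0$. Hence $c_j(e)\ge\theta-(2r+1)\alpha_0$.

Now let $c^*(e)\ge\theta$, and put $J_i=\{j:c_j(e)\ge\theta_i\}$. Since $J_0$ is nonempty, some $i\le r$ has $|J_{i+1}|\le2|J_i|$. Take $t$ with $2|J_{i+1}|\le2^t<4|J_{i+1}|$. With probability at least
$$|J_i|\,2^{-t}(1-2^{-t})^{|J_{i+1}|}\ge1/16,$$
the set $S\cap J_{i+1}$ is a single element of $J_i$. That element is confirmed. The probability that this fails in every repetition is at most $\varepsilon_1/2$.

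For selection, take the instance of Section III-B with tolerance $2\alpha+1$. Add $d$ individuals who are always infected, and a group $G_0$ consisting of $\theta-\alpha-1$ of them. The collector can emulate these individuals with contaminated material. If $c^*(e)\ge\theta$ in the original instance, a correct selection is not $G_0$. If $c^*(e)<\theta-2\alpha-1$, it must be $G_0$. A selection scheme therefore solves the original DPOD instance with the same privacy and number of tests. ∎

**Remark.** The converse is not specific to pooling. Suppose a trusted dealer gives each individual two $\ell$-bit messages, correlated arbitrarily across individuals. Each individual sends one of them according to infection status, possibly through a shuffler. In Section III-B, replace $R$ by both messages of the $2s\tau$ members of the sets $B_{i,b}$. The pair $(Y,R)$ again determines the messages received on every $e_a$, so (5) gives $4s\tau\ell\ge N/10$. Thus $\ell=\tilde\Omega(\Delta/\alpha)$, although each individual holds only one bit.

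## VI. Conclusion and Future Research

A collector who never sees a test result can detect outbreaks with essentially the accuracy of a trusted database. For $\Delta\le K\le d\le n/2$, the worst-case price is $\tilde\Theta(d\Delta)$ tests. Pooling therefore retains its efficiency for groups with little overlap, but privacy can cost a quadratic number of tests when the overlap is large.

Several questions remain. For tolerances between polylogarithmic and $\sqrt\Delta$, our bounds differ by a factor of about $\alpha$. For selection we proved only a converse. Our lower bound concerns one round of tests and a computationally unbounded lab, and it would be interesting to determine what additional rounds can save while the collector also remains uninformed.
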